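\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vt}{\vartheta}
\newcommand{\pk}{\mathrm{packed}}
\newcommand{\fl}{\mathrm{flat}}
\newcommand{\st}{\mathrm{stat}}

\begin{document}
\title{Sharp upper tail asymptotics for Brownian motions\\ with soft one-sided collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Brownian motions in which each particle is repelled by its left neighbor through a potential $V$. The potential is smooth, non-constant, vanishes at $+\infty$ and satisfies $-V'''\geq\beta V''\geq0$ for some $\beta>0$. No exact solution is known unless $V$ is an exponential. For the packed, periodic and stationary initial conditions we determine the upper tail large deviation probabilities of a particle up to a factor $1+o(1)$. The exponents and the powers of $t$ are explicit. In the first two cases a positive constant remains implicit. In the stationary case the formula is completely explicit, and for labels of order $t$ it holds from the end of the fluctuation window up to deviations of order $t$. The proofs combine time reversal with a local limit theorem for a shock.
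\end{abstract}

\section{Introduction}

Much of the fine information about the KPZ universality class has been extracted from exact formulas. Tail probabilities are a typical case. Their exponential order can often be reached by soft arguments, whereas asymptotics up to a factor $1+o(1)$ usually come from the analysis of a determinant. Here we obtain such asymptotics for a family of models without a known formula of this kind.

The model consists of particles $x_n(t)$ that solve
\begin{equation}\label{eqSDE}
\D x_n=-V'(x_n-x_{n-1})\,\D t+\D B_n,
\end{equation}
with independent standard Brownian motions $B_n$. Throughout the paper $V\colon\R\to\R$ is smooth and non-constant, and for some $\beta>0$
\begin{equation}\label{eqA}
V(+\infty)=0,\qquad -V'''\geq\beta V''\geq0.\tag{A}
\end{equation}
Every finite sum $\sum_ic_ie^{-\beta_iu}$ with $c_i,\beta_i>0$ is an example. The choice $V(u)=e^{-u}$ gives the O'Connell--Yor polymer \cite{OY01}, and $e^{-\beta u}$ with $\beta\to\infty$ leads to Brownian motions with hard one-sided collisions \cite{WFS17}. For general $V$ the model is not expected to be integrable \cite{LS23}.

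The system $\{x_n^\pk(t),n\geq0\}$ has a free particle $x_0=B_0$, and all other particles start at $-\infty$, from where they are pushed up at once. For hard collisions this amounts to starting all particles at the origin.

The system $\{x_n^\fl(t),n\in\Z\}$ starts from the lattice $x_n(0)=nd$, where $d\in\R$. It is the increasing limit of the systems in which the particles with labels below $-M$ are removed.

The system $\{x_n^\st(t),n\geq0\}$ depends on a parameter $\rho>0$. It has $x_0(t)=B_0(t)+\rho t$ and independent initial gaps with density proportional to $e^{-V(u)-\rho u}$.

For hard collisions, Weiss \cite{Wei25} computed the upper tail rate functions of these three systems from Fredholm determinants. His proofs also give the prefactors $t^{-1}$ and $t^{-1/2}$ in the packed and periodic cases. The periodic rate contains the Lambert W function, which it inherits from the kernel found in \cite{FSW15}. We show that this structure, including the prefactors, persists for every potential satisfying \eqref{eqA}.

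For the O'Connell--Yor polymer, rate functions were found by Janjigian \cite{Jan15}. The inequality in \eqref{eqA} is part of the definition of potentials of O'Connell--Yor type due to Landon, Noack and Sosoe \cite{LNS23}, who proved that the stationary fluctuations have order $t^{1/3}$. For that class, Landon and Sosoe \cite{LS23} bounded the stationary upper tail from both sides, up to constant factors in the exponent. Similar bounds for non-integrable lattice models appear in \cite{Lat26}. Precise large deviations in an integrable lattice model are obtained in \cite{BCMS25}.

Our proofs build on several earlier ideas. The view of upper deviations as shocks run backwards in time goes back to Jensen and Varadhan \cite{Jen00,Var04}, see also \cite{QT21}. We use an exact finite-time version of it, which is a fluctuation relation of the kind discussed in \cite{DG09}. It follows from the Burke property and contains the identity of Rains \cite{Rai00} and Emrah, Janjigian and Sepp\"al\"ainen \cite{EJS20}, in the form used in \cite{LS23}. That a shock inherits its Gaussian fluctuations from the initial data is due to Ferrari and Fontes \cite{FF94}. In the periodic case we use the double sum method of Pickands \cite{Pic69}. The main new steps are a local limit theorem for the shock together with its microscopic shape, and its transfer to deterministic initial conditions.

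\section{Main Results}

For $\vt>0$ set
\begin{equation}
\Lambda(\vt)=\log\int_\R e^{-V(u)-\vt u}\D u,\qquad \mu_\vt(\D u)=e^{-V(u)-\vt u-\Lambda(\vt)}\D u,\qquad \ell(\vt)=-\Lambda'(\vt).
\end{equation}
Thus $\ell(\vt)$ is the mean gap under $\mu_\vt$. The mean position of particle $n$ in the stationary system with parameter $\vt$ is
\begin{equation}
h(\vt)=h_{n,t}(\vt)=\vt t+n\ell(\vt).
\end{equation}
For $n,t>0$ the function $h$ is strictly convex and tends to $+\infty$ at $0$ and at $\infty$, see Lemma~\ref{lemEll}. For $s>\min h$ the equation $h=s$ therefore has two roots, which we call $\eta<\theta$. The basic quantity is the area between the level $s$ and the graph of $h$,
\begin{equation}
R=R(n,t,s)=\int_0^\infty\big(s-h(\vt)\big)_+\D\vt.
\end{equation}
Let $\mathcal D$ be the open set of pairs $(n/t,s/t)$ with real $n>0$ and $s>\min h$. The symbol $\sim$ means that the ratio of the two sides tends to one.

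\begin{theorem}\label{thmPacked}
Assume \eqref{eqA}. There is a continuous function $\Psi>0$ on $\{0<\eta<\theta\}$ such that
\begin{equation}
\Pb\big(x_n^\pk(t)\geq s\big)\sim\Psi(\eta,\theta)\,t^{-1}e^{-R(n,t,s)}
\end{equation}
as $t\to\infty$, uniformly for $(n/t,s/t)$ in compact subsets of $\mathcal D$.
\end{theorem}

For the periodic system, define $\rho$ by $\ell(\rho)=d$. For $\theta>\rho$ let $\varphi(\theta)$ be the unique solution in $(0,\rho)$ of
\begin{equation}\label{eqConj}
\Lambda(\varphi)+d\varphi=\Lambda(\theta)+d\theta.
\end{equation}

\begin{theorem}\label{thmFlat}
Assume \eqref{eqA}, and fix $d\in\R$ and $a>0$. The maximum
\begin{equation}\label{eqFlatRate}
r^\fl(a)=\max_{\theta>\rho}\Big\{\big(\theta-\varphi(\theta)\big)\Big(\rho+a-\frac{\theta+\varphi(\theta)}2\Big)\Big\}
\end{equation}
is attained at a unique point $\theta_a$. There is a constant $C^\fl\in(0,\infty)$, depending on $V$, $d$ and $a$, such that for every $m\in\R$, as $t\to\infty$,
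\begin{equation}
\Pb\big(x_0^\fl(t)\geq(\rho+a)t+m\big)\sim C^\fl e^{-(\theta_a-\varphi(\theta_a))m}\,t^{-1/2}e^{-tr^\fl(a)}.
\end{equation}
\end{theorem}

The constants $\Psi$ and $C^\fl$ are obtained as limits, and we have no closed form for them. In the stationary case nothing is left implicit. If $s>h(\rho)$, then $\eta<\rho<\theta$, and $\rho$ cuts the area $R$ into the two pieces
\begin{equation}
R_-=\int_\eta^\rho(s-h(\vt))\,\D\vt,\qquad R_+=\int_\rho^\theta(s-h(\vt))\,\D\vt.
\end{equation}

\begin{theorem}\label{thmStat}
Assume \eqref{eqA}, and fix $\rho>0$ and $C_0>1$. Consider any sequence $(n,t,s)$ with $C_0^{-1}\leq n/t\leq C_0$, $h(\rho)<s\leq C_0t$ and $\min(R_-,R_+)\to\infty$. Then
\begin{equation}\label{eqStat}
\Pb\big(x_n^\st(t)\geq s\big)\sim\frac{e^{-R_-}}{(\rho-\eta)\sqrt{2\pi|h'(\eta)|}}+\frac{e^{-R_+}}{(\theta-\rho)\sqrt{2\pi h'(\theta)}}.
\end{equation}
\end{theorem}

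This covers large and moderate deviations, both on and off the characteristic line.

\begin{remark}
Take the characteristic direction $t=-n\ell'(\rho)$ and put $\chi=(n\ell''(\rho)/2)^{1/3}$. Let $s=h(\rho)+z\chi$ with $z\to\infty$ and $z=o(n^{1/6})$. Taylor expansion gives $\theta-\rho\sim\rho-\eta\sim\sqrt z/\chi$ and $R_\pm=\frac23z^{3/2}+\Or(z^2n^{-1/3})$. Hence, under \eqref{eqA},
\begin{equation}
\Pb\big(x_n^\st(t)\geq h(\rho)+z\chi\big)\sim\frac{1}{\sqrt\pi\,z^{3/4}}\,e^{-\frac23z^{3/2}}.
\end{equation}
This is the right tail of the Baik--Rains distribution \cite{BR00}, including its constant.
\end{remark}

\begin{remark}
Hard collisions are a limiting case of \eqref{eqA}, with $\Lambda(\vt)=-\log\vt$. Insert this with $n=t$, $s=(2+a)t$ and $\rho=d=1$. Then $-\eta$ and $-\theta$ are the saddle points in \cite{Wei25}, and $R/t$, $r^\fl$ and $R_-/t$ are the three rate functions found there. Equation \eqref{eqConj} becomes $\varphi e^{-\varphi}=\theta e^{-\theta}$. The Lambert function in the rate thus comes from the exponential distribution of the gaps. For the O'Connell--Yor polymer the corresponding equation is $\Gamma(\varphi)e^{d\varphi}=\Gamma(\theta)e^{d\theta}$.
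\end{remark}

\section{Two-sided initial condition}

The process $\beta x_n(t/\beta^2)$ solves \eqref{eqSDE} with potential $V(\cdot/\beta)$, and the theorems are compatible with this scaling. We therefore assume $\beta=1$. Condition \eqref{eqA} says that $e^uV''(u)$ is nonnegative and nonincreasing. Consequently
\begin{equation}\label{eqG}
-V'(u)=G(e^{-u}),\qquad G\text{ convex and nondecreasing},\quad G(0)=0,\quad G(r)\geq cr-C.
\end{equation}
Here and below, $c$ and $C$ are positive constants. They may depend on $V$ and on the compact sets and parameters that have been fixed.

\begin{lemma}\label{lemEll}
The function $\ell$ maps $(0,\infty)$ onto $\R$ and satisfies $\ell'<0<\ell''$. Moreover $\Lambda(0+)=\infty$ and $\ell(\vt)\geq-\log(1+\vt)-C$.
\end{lemma}
\begin{proof}
Since $V(+\infty)=0$, we have $\Lambda(0+)=\ell(0+)=\infty$. Since $\mu_\vt$ has full support, $\ell(\infty)=-\infty$. The variance of $\mu_\vt$ is $-\ell'$ and its third cumulant is $\ell''$. For polynomials $p$, integration by parts gives $\int(V'+\vt)p\,\D\mu_\vt=\int p'\,\D\mu_\vt$. With $p=1$, Jensen's inequality yields $\vt\geq-V'(\ell)\geq ce^{-\ell}-C$.

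Now let $p$ be the monic quadratic polynomial orthogonal to all affine functions in $L^2(\mu_\vt)$. Then $\int p'\,\D\mu_\vt=\ell''/\ell'$. Let $l$ be the affine function that agrees with $V'+\vt$ at the two zeros of $p$. As $V'$ is concave and not affine, $(V'+\vt-l)p$ is nonpositive and not identically zero. Hence $\ell''/\ell'<0$.
\end{proof}

We work in the box $\{0,\dots,n\}\times[0,t]$. \emph{Boundary data} $b$ consist of initial positions for the particles $1,\dots,n$ and of a measurable path, bounded above, for particle $0$. We call this path the \emph{driver}. The value $-\infty$ is allowed. Let $\Phi(b)$ be the solution of \eqref{eqSDE} and $X(b)$ its value at $(n,t)$. We write $y\oplus y'=\log(e^y+e^{y'})$.

\begin{lemma}\label{lemPhi}
For every realization of the Brownian motions, $\Phi$ is nondecreasing, commutes with the addition of constants, and satisfies
\begin{equation}\label{eqSub}
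\Phi(b\oplus b')\leq\Phi(b)\oplus\Phi(b').
\end{equation}
The restriction of $\Phi(b)$ to a smaller box is the solution for its boundary values there.
\end{lemma}
\begin{proof}
Suppose first that the initial positions are finite. Then $x_k-B_k$ solves an ordinary differential equation. Its right side is nonnegative, locally Lipschitz, nonincreasing in $x_k$ and nondecreasing in $x_{k-1}$. Existence, uniqueness and the comparison principle follow by induction on $k$.

Let $Z=e^{\Phi(b)}$, $Z'=e^{\Phi(b')}$ and $y=\log(Z+Z')$. By convexity of $G$,
\[
\frac{\D}{\D t}(y_k-B_k)=\frac{Z_kG(Z_{k-1}/Z_k)+Z'_kG(Z'_{k-1}/Z'_k)}{Z_k+Z'_k}\geq G\Big(\frac{Z_{k-1}+Z'_{k-1}}{Z_k+Z'_k}\Big)=-V'(y_k-y_{k-1}).
\]
So $y$ is a supersolution, which proves \eqref{eqSub}. The three properties imply $|e^{\Phi(b)}-e^{\Phi(b')}|\leq e^{\Phi(0)}\sup|e^b-e^{b'}|$. We define $\Phi$ for initial positions $-\infty$ by continuity, and all statements pass to the limit.
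\end{proof}

By the last bound in \eqref{eqG}, a particle started at $-\infty$ is finite as soon as its left neighbor has been finite on a time interval.

Let $H_\vt$ be the data with driver $B_0(\tau)+\vt\tau$ and all initial positions $-\infty$. Let $I_\vt$ be the data with driver $-\infty$ and initial positions $\zeta_\vt(k)$, where $\zeta_\vt$ is a random walk from $0$ with step law $\mu_\vt$, independent of the Brownian motions. We couple the steps by their quantiles, so that they decrease in $\vt$. The two-sided system is
\[
x^{\alpha,\alpha'}=\Phi(H_\alpha\oplus I_{\alpha'}),\qquad X^{\alpha,\alpha'}=x^{\alpha,\alpha'}_n(t).
\]
It is a rarefaction fan for $\alpha<\alpha'$ and a shock for $\alpha>\alpha'$, and $x^{\rho,\rho}=x^\st$. Fans and shocks are related by the rotation of the box,
\[
\hat x_k(\tau)=x_n(t)-x_{n-k}(t-\tau).
\]

\begin{proposition}\label{propRev}
For all $\alpha,\alpha'>0$ and every measurable $f\geq0$,
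\begin{equation}\label{eqRev}
\E\Big[f(x^{\alpha,\alpha'})\,e^{(\alpha'-\alpha)X^{\alpha,\alpha'}}\Big]=\exp\Big(\int_\alpha^{\alpha'}h\Big)\,\E f(\hat x^{\alpha',\alpha}).
\end{equation}
In particular, in $x^{\alpha,\alpha}$ the increments of each particle form a Brownian motion with drift $\alpha$, and the gaps at each fixed time are independent with law $\mu_\alpha$.
\end{proposition}
\begin{proof}
Let first $\alpha=\alpha'$ and $n=1$. The gap $u=x_1-x_0$ solves $\D u=-(V'(u)+\alpha)\D\tau+\D(B_1-B_0)$. It is a stationary reversible diffusion. The sum satisfies $\D(x_0+x_1)=(\alpha-V'(u))\D\tau+\D(B_0+B_1)$, and $B_0+B_1$ is independent of $u$. The rotation reverses $u$ and the order of the increments of the sum. Thus $\hat x$ has the law of $x$.

For general $n$, let $\xi_k=x_k-x_k(0)$ and $u_k=x_k-x_{k-1}$. By induction all triples $(\xi_{k-1},u_k,\xi_k)$ have the same law. Given $\xi_k$, the triples below and above label $k$ are independent. These two properties determine the law of $x$, and the rotation preserves both.

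Now put $\delta=\alpha'-\alpha$ and $x=x^{\alpha',\alpha'}$. By Girsanov's theorem and the case just proved, the left side of \eqref{eqRev} equals $e^{(\alpha'^2-\alpha^2)t/2}$ times
\[
\E\big[f(x)e^{\delta(x_n(t)-x_0(t))}\big]=\E\big[f(\hat x)e^{\delta x_n(0)}\big]=e^{n(\Lambda(\alpha)-\Lambda(\alpha'))}\,\E f(\hat x^{\alpha',\alpha}).\qedhere
\]
\end{proof}

We record three consequences. For $\alpha<\alpha'$ and $m\in\R$,
\begin{equation}\label{eqTilt}
\E\big[f(x^{\alpha,\alpha'});X^{\alpha,\alpha'}\geq s+m\big]=e^{-\int_\alpha^{\alpha'}(s-h)}\,\E\big[f(\hat x^{\alpha',\alpha})e^{-(\alpha'-\alpha)(X^{\alpha',\alpha}-s)};X^{\alpha',\alpha}\geq s+m\big].
\end{equation}
If $\bar h$ is the average of $h$ over $[\alpha,\alpha']$, then Markov's inequality gives
\begin{equation}\label{eqCheb}
\Pb(X^{\alpha,\alpha'}\geq\bar h+y)\leq e^{-(\alpha'-\alpha)y},\qquad\Pb(X^{\alpha',\alpha}\leq\bar h-y)\leq e^{-(\alpha'-\alpha)y}.
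\end{equation}
Finally $x^\pk\leq x^{\alpha,\alpha'}$, so for all $n\geq0$, $t>0$ and $s\in\R$,
\begin{equation}\label{eqCrude}
\E e^{(\alpha'-\alpha)x_n^\pk(t)}\leq\exp\int_\alpha^{\alpha'}h,\qquad\Pb(x_n^\pk(t)\geq s)\leq e^{-R(n,t,s)}.
\end{equation}

Next we determine which parts of the boundary matter at $(n,t)$. Assume that $C_0^{-1}\leq n/t\leq C_0$ and $\min h<s\leq C_0t$. Then the roots $\eta,\theta$ stay in a compact subset of $(0,\infty)$, on which $h''\asymp n$. Put $\lambda=\theta-\eta$. We have
\begin{equation}\label{eqScales}
\sigma_+^2:=h'(\theta)\asymp\lambda n,\qquad\sigma_-^2:=-h'(\eta)\asymp\lambda n,\qquad s-h(\vt)\asymp n(\vt-\eta)(\theta-\vt)\ \text{ on }[\eta,\theta].
\end{equation}
Assume also that $\Theta:=\lambda^3n\to\infty$, and note that $\lambda^2n\geq c\Theta$.

An event holds \emph{with high probability} if it fails with probability at most $Ce^{-c\Theta}$. We write $X\simeq X'$ if $|X-X'|\leq Ce^{-c\Theta}$ with high probability. Data $b$ are \emph{negligible} if $X(b)\leq s-c\lambda^2n$ with high probability.

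For fixed $\e\in(0,1/2]$ set
\[
t'=(1-\e)\sigma_+^2<t,\qquad n'=\big\lfloor(1-\e)\sigma_-^2/|\ell'(\eta)|\big\rfloor<n.
\]
Let $\check H$ be $H_\theta$ with the driver replaced by $-\infty$ before time $t'$. Let $\check I$ be $I_\eta$ with the positions of the labels below $n'$ replaced by $-\infty$. Define
\[
A_+=B_0(t'),\quad A_-=\zeta_\eta(n')-n'\ell(\eta),\quad U_+=X(\check H)-s-A_+,\quad U_-=X(\check I)-s-A_-.
\]
Let $\mathcal G$ be the $\sigma$-algebra generated by $\check H-A_+$, $\check I-A_-$ and $B_1,\dots,B_n$. Then $A_+$, $A_-$ and $\mathcal G$ are independent, and $U_\pm$ are $\mathcal G$-measurable.

\begin{lemma}\label{lemSides}
Under these assumptions the following holds for every fixed $\e\in(0,1/2]$.
\begin{enumerate}
\item[(i)] $H_\vt$ is negligible for $\vt\leq\theta-\e\lambda$, and $I_\vt$ is negligible for $\vt\geq\eta+\e\lambda$.
\item[(ii)] $X(H_\theta)$ and $X(I_\eta)$ are at least $s-\e\lambda^2n$ with high probability.
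\item[(iii)] The parts of $H_\theta$ and $I_\eta$ that are deleted in $\check H$ and $\check I$ are negligible.
\item[(iv)] The densities of $A_\pm/\sigma_\pm$ converge uniformly to that of $N(0,1-\e)$, and each of $U_\pm/\sigma_\pm$ converges in law to $N(0,\e)$.
\end{enumerate}
\end{lemma}

By \eqref{eqSub} and (ii), adding or deleting negligible data changes $X(H_\theta)$ and $X(I_\eta)$ only in the sense of $\simeq$. In particular $X(\check H)\simeq X(H_\theta)$ and $X(\check I)\simeq X(I_\eta)$.

\begin{proof}
(i) We have $X(H_\vt)\leq X^{\theta-\e\lambda,\theta}$ and $X(I_\vt)\leq X^{\eta,\eta+\e\lambda}$. Apply \eqref{eqCheb} and \eqref{eqScales}.

(ii) Fix a small $\delta>0$. By \eqref{eqCheb} and \eqref{eqSub}, with high probability
\[
s-C\delta\lambda^2n\leq X^{\theta,\theta-\delta\lambda}\leq X(H_\theta)\oplus X(I_{\eta+\lambda/2}),
\]
where $C$ does not depend on $\delta$. The data $I_{\eta+\lambda/2}$ are negligible by (i), so the claim for $H_\theta$ follows if $\delta$ is small enough. For $I_\eta$ use $X^{\eta+\delta\lambda,\eta}$ in the same way.

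(iii) The deleted part of $H_\theta$ is at most $\delta\lambda t'+H_{\theta-\delta\lambda}$. Apply \eqref{eqCheb} to the interval of length $\delta^2\lambda$ starting at $\theta-\delta\lambda$, with $y=\delta^2\lambda^2n$. With high probability the deleted part produces at most
\[
\delta\lambda t'+s-\delta\lambda\sigma_+^2+C\delta^2\lambda^2n=s-\e\delta\lambda\sigma_+^2+C\delta^2\lambda^2n.
\]
For small $\delta$ this is below $s-c\lambda^2n$.

The deleted part of $I_\eta$ is at most $I_{\eta+\delta\lambda}$ plus the constant $\zeta_\eta(n')-\zeta_{\eta+\delta\lambda}(n')$. Since $n'\asymp\lambda n$, Bernstein's inequality bounds this constant by $(1-\e)\delta\lambda\sigma_-^2+C\delta^2\lambda^2n$ with high probability. We conclude as before, using the interval of length $\delta^2\lambda$ ending at $\eta+\delta\lambda$.

(iv) The first claim is the local limit theorem for densities, as $n'\to\infty$. For the second, fix $z>0$ and let $\delta=z/\sigma_+$, which is $o(\lambda)$. By \eqref{eqRev},
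\[
\E e^{\delta(X^{\theta,\theta+\delta}-s)}=\exp\big(z^2/2+\Or(\Theta^{-1/2})\big).
\]
Let $\vt_0=(\eta+\theta)/2$. Since $\delta\leq1$ eventually, \eqref{eqSub} gives
\[
0\leq e^{\delta(X^{\theta,\theta+\delta}-s)}-e^{\delta(X(H_\theta)-s)}\leq e^{\delta(X(I_{\theta+\delta})-s)}\leq e^{\delta(X^{\vt_0,\vt_0+\delta}-s)}.
\]
The right side has mean at most $e^{-cz\sqrt\Theta}$. Hence the moment generating function of $(X(H_\theta)-s)/\sigma_+$ converges to $e^{z^2/2}$ for all $z>0$, which implies convergence in law to $N(0,1)$. The same limit holds for $(A_++U_+)/\sigma_+$. Dividing characteristic functions gives the claim for $U_+$. For $U_-$ repeat the argument with $X^{\eta-\delta,\eta}$ and $\delta=z/\sigma_-$.
\end{proof}

\section{Packed initial condition}\label{secPacked}

The map $(n/t,s/t)\mapsto(\eta,\theta)$ is a homeomorphism from $\mathcal D$ onto $\{0<\eta<\theta\}$. We use $(n,\eta,\theta)$ as parameters, with $(\eta,\theta)$ in a compact set, so that $\Theta\asymp n\asymp t$. Set
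\[
\gamma=\frac{\theta^2-\eta^2}2,\qquad\kappa=\int_\eta^\theta\ell(\vt)\,\D\vt.
\]
Restricting the integral that defines $R$ to $[\eta,\theta]$ shows that for every triple $(\tilde n,\tilde t,\tilde s)$,
\begin{equation}\label{eqTangent}
R(\tilde n,\tilde t,\tilde s)\geq\lambda\tilde s-\gamma\tilde t-\kappa\tilde n,\qquad\text{with equality at }(n,t,s).
\end{equation}

Since $h(\eta)=h(\theta)$, the point $(n,t)$ lies on the line along which the shock of $x^{\theta,\eta}$ travels. We observe the shock on the set
\[
\mathcal C=\{(n,t-j),\,(n-j,t):j=0,\dots,2w\},\qquad w=\lfloor\sqrt n\rfloor.
\]
Moving $(n,t)$ within $\mathcal C$ changes $h$ by $\Or(\sqrt n)$. The proofs of Lemma~\ref{lemSides}(i)--(iii) therefore apply at every point of $\mathcal C$, and by a union bound the conclusions hold at all of them simultaneously. In this section $\simeq$ and negligibility refer to all of $\mathcal C$.

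For $p,q\in[-\infty,\infty)$, not both $-\infty$, and for $z\in\R$, define
\[
S(p,q)=\Phi\big((H_\theta+p)\oplus(I_\eta+q)\big),\qquad\pi^z_n=S\big(z-X(H_\theta),-X(I_\eta)\big).
\]
Thus $\pi_n^z$ is the shape of the shock when its two sides arrive at $(n,t)$ with heights $z$ and $0$. It does not change if constants are added to $H_\theta$ or $I_\eta$.

Suppose that another family $\tilde S$ satisfies, on $\mathcal C$ and for all $p,q$,
\begin{equation}\label{eqReplace}
\big|e^{\tilde S(p,q)}-e^{S(p,q)}\big|\leq(e^p+e^q)\,e^{s-cn}
\end{equation}
with high probability. By Lemma~\ref{lemSides}(ii), $S(p,q)\geq\max(p,q)+s-cn/2$ with high probability. Hence $\tilde S(p,q)\simeq S(p,q)$, simultaneously for all $p,q$. This includes the normalizing heights, which correspond to $(p,q)=(0,-\infty)$ and $(-\infty,0)$. As $S$ is Lipschitz in $(p,q)$, the shapes built from $\tilde S$ satisfy $\tilde\pi^z\simeq\pi_n^z$, simultaneously for all $z$. By Lemma~\ref{lemSides}(iii) this applies to the $\mathcal G$-measurable shapes $\check\pi^z$ built from $\check H$ and $\check I$.

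\begin{lemma}\label{lemShape}
Let $f$ be a bounded Lipschitz function of the values at $(n,t-j)$ and $(n-j,t)$, $0\leq j\leq J$, with $J$ fixed. For each $z$, $\E f(\pi_n^z)$ converges as $n\to\infty$, locally uniformly in $(\eta,\theta)$. The limit is continuous in $(\eta,\theta)$.
\end{lemma}
\begin{proof}
For fixed $n$ the expectation is continuous in $(\eta,\theta)$, because the data and $t$ are. It thus suffices to construct a coupling with $\pi^z_n\simeq\pi^z_{n-1}$, since the errors $Ce^{-cn}$ are summable. Let $t_1=t/n$. The inner box $\{1,\dots,n\}\times[t_1,t]$ is a translate of the box with parameters $(n-1,\eta,\theta)$. We define four sets of boundary data for it.

Restart particle $1$ at time $t_1$, driven as before by the driver of $H_\theta$ and by $B_1$. Use its path as the driver of the inner box, with initial positions $-\infty$. Call these data $\bar H$ if the restart is from $-\infty$, and $\tilde H$ if it is with a fresh gap of law $\mu_\theta$.

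Run the particles $2,\dots,n$ from $\zeta_\eta$ up to time $t_1$. Use their positions as initial positions of the inner box, with driver $-\infty$. Call these data $\bar I$ if particle $1$ is absent during this run, and $\tilde I$ if it is replaced by a fresh Brownian motion with drift $\eta$ started at $\zeta_\eta(1)$.

By Proposition~\ref{propRev}, after subtracting constants $\tilde H$ and $\tilde I$ are copies of $H_\theta$ and $I_\eta$. These copies and the noise in the inner box are independent, because they are built from disjoint sets of gaps and Brownian increments. Let $\tilde S(p,q)$ be the solution in the inner box with data $(\tilde H+p)\oplus(\tilde I+q)$. Its shapes have the law of $\pi_{n-1}^z$, so it remains to check \eqref{eqReplace}.

By \eqref{eqSub}, there is a random $K$ with an exponential upper tail such that, for all $p,q$, particle $1$ of $S(p,q)$ stays below $K+(p\oplus q)$ until time $t_1$. Enlarge $K$ so that it also bounds the fresh starting point and the fresh path. Define data $b$ for the inner box as follows. The driver is $K+B_1(\tau)-B_1(t_1)$. The initial positions are those reached at time $t_1$ if particle $1$ is held at $K$ and the others start at $-\infty$. By Lemma~\ref{lemPhi}, the boundary values of both $S(p,q)$ and $\tilde S(p,q)$ on the inner box lie between
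\[
(\bar H+p)\oplus(\bar I+q)\qquad\text{and}\qquad(\bar H+p)\oplus(\bar I+q)\oplus\big(b+(p\oplus q)\big).
\]
The driver of $b$ is at most $K$ plus a copy of $H_\eta$. Comparing with a stationary system of parameter $\theta$ on $[0,t_1]$, we see that its initial positions are at most a copy of $I_\theta$ plus a constant with an exponential upper tail. Both copies are independent of the noise in the inner box. By Lemma~\ref{lemSides}(i), $b$ is negligible. Now \eqref{eqSub} gives \eqref{eqReplace}.
\end{proof}

We need a function of the boundary data which, after rotation, confines the shock to a bounded distance from $(n,t)$. Let $\gamma'$ be the midpoint of $(\eta,\gamma/\lambda)$ and $\kappa'$ the midpoint of $(\ell(\theta),\kappa/\lambda)$. Then $\gamma'<\theta$ and $\kappa'<\ell(\eta)$. Fix an integer $L\geq0$, a number $K>0$ and a bounded Lipschitz function $F\geq0$ on $\R^L$. Set
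\begin{align*}
\Omega(x)&=\max_{j=0,\dots,w}\max\big\{x_0(j)-\gamma'j,\ x_{L+j}(0)-x_L(0)-\kappa'j\big\},\\
f(x)&=F\big(x_1(0),\dots,x_L(0)\big)\,\big(1-\Omega(x)/K\big)_+.
\end{align*}
For the rest of this section, limits are taken as $n\to\infty$ along sequences on which $(\eta,\theta)$ converges. We write $\mathcal N=t^{-1}e^{-R}$.

\begin{proposition}\label{propLocal}
There is a number $\nu(F)\in[0,\infty)$, which depends on the sequence only through the limit of $(\eta,\theta)$, such that for every $m\in\R$
\begin{equation}\label{eqLocal}
\mathcal N^{-1}\,\E\big[f(x^{\eta,\theta});X^{\eta,\theta}\geq s+m\big]\to\nu(F)\,e^{-\lambda m}.
\end{equation}
If $K$ is large enough, then $\nu(1)>0$.
\end{proposition}
\begin{proof}
Write $\hat f(x)=f(\hat x)$ and $\hat\Omega(x)=\Omega(\hat x)$. These are Lipschitz functions of the values on $\mathcal C$, uniformly in $n$, and they do not change when a constant is added to $x$. Explicitly,
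\begin{equation}\label{eqOmega}
\hat\Omega(x)=\max_{j=0,\dots,w}\max\big\{x_n(t)-x_n(t-j)-\gamma'j,\ x_{n-L}(t)-x_{n-L-j}(t)-\kappa'j\big\}.
\end{equation}

\emph{Step 1: the effect of the cutoff.} Let $y^\theta=\Phi(\check H)-X(\check H)$ and $y^\eta=\Phi(\check I)-X(\check I)$. By Lemma~\ref{lemPhi},
\begin{equation}\label{eqMax}
0\leq\check\pi^z-\max(z+y^\theta,y^\eta)\leq\log2.
\end{equation}
Fix $\delta>0$ smaller than half of each of $\theta-\gamma'$, $\gamma'-\eta$, $\ell(\eta)-\kappa'$ and $\kappa'-\ell(\theta)$. Let $Y\geq0$ be minimal such that
\[
|y^\vt_n(t-j)+\vt j|\leq Y+\delta j,\qquad|y^\vt_{n-j}(t)+\ell(\vt)j|\leq Y+\delta j
\]
for $\vt\in\{\eta,\theta\}$ and $j\leq2w$. Lemma~\ref{lemSides} gives $\Phi(\check H)\simeq x^{\theta,\theta}$ and $\Phi(\check I)\simeq x^{\eta,\eta}$. The increments of these stationary systems along each arm of $\mathcal C$ are random walks. Therefore
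\begin{equation}\label{eqY}
\Pb(Y\geq y)\leq Ce^{-cy}+C_\e e^{-c_\e n},
\end{equation}
where only the second term depends on $\e$.

If $z\geq0$, evaluate the first entry of \eqref{eqOmega} at $j=\lfloor\min(z/\lambda,w)\rfloor$. There $z-\theta j\geq-\eta j$, so by \eqref{eqMax} the entry for $\check\pi^z$ is at least $(\theta-\gamma'-\delta)j-Y-1$. If $z<0$, evaluate the second entry at $j=\lfloor\min(|z|/(\ell(\eta)-\ell(\theta)),w)\rfloor$. It is at least $(\ell(\eta)-\kappa'-\delta)j-C(1+Y)$. Hence
\begin{equation}\label{eqSupp}
\hat f(\check\pi^z)=0\quad\text{unless}\quad\min(|z|,w)\leq C(1+Y).
\end{equation}
In the other direction, use $\check\pi^z\geq y^\eta$ at $(n,t-j)$ and $\check\pi^z\geq z+y^\theta$ at $(n-L-j,t)$. This shows that
\begin{equation}\label{eqEntries}
\text{both entries with index $j$ are at most }C(1+|z|+Y)-\delta j.
\end{equation}

Let $\hat f_J$ be defined like $\hat f$, with the maximum restricted to $j\leq J$. By \eqref{eqY} and \eqref{eqEntries}, $\limsup_n\Pb(\hat f(\check\pi^z)\neq\hat f_J(\check\pi^z))$ tends to zero as $J\to\infty$. Since $\check\pi^z\simeq\pi^z_n$, Lemma~\ref{lemShape} shows that
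\[
g(z)=\lim\E\hat f(\check\pi^z)=\lim_{J\to\infty}\lim\E\hat f_J(\pi_n^z)
\]
exists. It does not depend on $\e$, and it depends on the sequence only through its limit. By \eqref{eqY} and \eqref{eqSupp},
\begin{equation}\label{eqDom}
\E\hat f(\check\pi^z)\leq Ce^{-c|z|}+C_\e e^{-c_\e n}\qquad\text{for }|z|\leq w.
\end{equation}
If $F=1$ and $K$ is large, then \eqref{eqY} and \eqref{eqEntries} give $g\geq1/4$ on $[-1,1]$.

\emph{Step 2: integrating out $A_\pm$.} By \eqref{eqTilt}, the left side of \eqref{eqLocal} equals
\begin{equation}\label{eqDual}
t\,\E\big[\hat f(x^{\theta,\eta})\,e^{-\lambda(X^{\theta,\eta}-s)};X^{\theta,\eta}\geq s+m\big].
\end{equation}
We have $x^{\theta,\eta}\simeq\Phi(\check H\oplus\check I)$, and we may replace the former by the latter. Indeed, the exceptional event has probability $o(1/t)$, and the small error in the threshold is absorbed in $m$, on which the limit depends continuously. Now
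\[
\Phi(\check H\oplus\check I)=s+A_-+U_-+\check\pi^z\qquad\text{with}\qquad z=A_++U_+-A_--U_-.
\]
By \eqref{eqY} and \eqref{eqSupp}, the event $|z|>w$ contributes $o(1)$ to \eqref{eqDual}.

Condition on $\mathcal G$. Let $k(z)\in[0,|z|+1]$ be the value of $\check\pi^z$ at $(n,t)$, and let $p_\pm$ be the densities of $A_\pm$. The change of variables from $(A_+,A_-)$ to $z$ and $\xi=A_-+U_-+k(z)$ preserves Lebesgue measure. It turns \eqref{eqDual} into
\[
t\int_{-w}^w\D z\int_m^\infty\D\xi\,e^{-\lambda\xi}\,\E\Big[\hat f(\check\pi^z)\,p_+\big(\xi+z-k(z)-U_+\big)\,p_-\big(\xi-k(z)-U_-\big)\Big].
\]
By Lemma~\ref{lemSides}(iv), the factor $2\pi\sigma_+\sigma_-p_+p_-$ is at most $3$ for large $n$. For fixed $z$ and $\xi$, its $L^1$ distance from $1$ has upper limit at most $C\e$. We use dominated convergence, justified by \eqref{eqDom}, first as $n\to\infty$ and then as $\e\to0$. This proves \eqref{eqLocal} with
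\[
\nu(F)=\Big(\lim\frac{t}{2\pi\lambda\sigma_+\sigma_-}\Big)\int_\R g(z)\,\D z.\qedhere
\]
\end{proof}

We now remove the random boundary. The periodic case requires this for any finite cluster of particles.

\begin{proposition}\label{propCluster}
Let $L\geq2$ and $\mathbf y\in\R^{L-1}$. Let $X^{\mathbf y}$ be the position of particle $n$ at time $t$ when there is no driver, the particles $1,\dots,L-1$ start at $\mathbf y$ and all others start at $-\infty$. Then $\mathcal N^{-1}\Pb(X^{\mathbf y}\geq s)$ converges, locally uniformly in $(\eta,\theta)$, to a continuous function $\Psi_{\mathbf y}(\eta,\theta)\in[0,\infty)$.
\end{proposition}
\begin{proof}
Fix $\delta\in(0,1)$, $M>0$ and $K=1$. Let $F\geq0$ be a nonzero Lipschitz function supported where $|x_k(0)-M-y_k|\leq\delta$ for $1\leq k<L$ and $|x_L(0)|\leq\delta$. Consider $x=x^{\eta,\theta}$, and write $X=X^{\eta,\theta}$ and $\omega=(1-\Omega(x))_+$. The variables $F$, $\omega$ and $X^{\mathbf y}$ are independent. The mean of $F$ has a positive limit, since $\mu_\theta$ has full support. So does the mean of $\omega$, since $\Omega$ is the maximum of two independent random walks with negative drift.

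On the support of $F$ we have $X\geq X^{\mathbf y}+M-\delta$. Therefore
\begin{equation}\label{eqLow}
\E F\,\E\omega\;\Pb(X^{\mathbf y}\geq s)\leq\E[F\omega;X\geq s+M-\delta].
\end{equation}
Let $X^{\mathrm{far}}$ be produced by the driver $x_0$ and by the initial positions $x_k(0)-x_L(0)$ for $k\geq L$ and $-\infty$ for $1\leq k<L$. On the support of $F$, \eqref{eqSub} gives $X\leq(X^{\mathbf y}+M+\delta)\oplus(X^{\mathrm{far}}+\delta)$. The pair $(\omega,X^{\mathrm{far}})$ is independent of the first $L$ gaps. Hence
\begin{equation}\label{eqUp}
\E[F\omega;X\geq s+M+2\delta]\leq\E F\,\Big(\E\omega\;\Pb(X^{\mathbf y}\geq s)+\E[\omega;X^{\mathrm{far}}\geq s+M+\log\delta]\Big).
\end{equation}
On the event $x_L(0)\geq0$ we have $X^{\mathrm{far}}\leq X$. This event is independent of $(\omega,X^{\mathrm{far}})$ and has probability at least $c$. By Proposition~\ref{propLocal} with the constant function $1$, the last expectation in \eqref{eqUp} is at most $(C\delta^{-\lambda}e^{-\lambda M}+o(1))\mathcal N$, where $C$ does not depend on $\delta$ or $M$.

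Let $\underline\Psi\leq\overline\Psi$ be the extreme limit points of $\mathcal N^{-1}\Pb(X^{\mathbf y}\geq s)$ over all sequences with a given limit of $(\eta,\theta)$. Applying Proposition~\ref{propLocal} to \eqref{eqLow} and \eqref{eqUp}, we get $\overline\Psi<\infty$ and
\[
\overline\Psi\leq e^{3\lambda\delta}\big(\underline\Psi+C\delta^{-\lambda}e^{-\lambda M}\big).
\]
Let $M\to\infty$ and then $\delta\to0$. The limit thus exists and is the same for all such sequences. This is equivalent to locally uniform convergence to a continuous function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmPacked}]
Apply Proposition~\ref{propCluster} with $\mathbf y=(0)$ and with $n+1$ in place of $n$. Since $\partial_nR=-\kappa$, we obtain $\mathcal N^{-1}\Pb(x_n^\pk(t)\geq s)\to\Psi:=e^\kappa\Psi_{(0)}$, locally uniformly. It remains to show that $\Psi>0$.

Fix $(\eta,\theta)$. Proposition~\ref{propLocal} with $L=0$, $F=1$ and large $K$ gives, for $x=x^{\eta,\theta}$ and large $n$,
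\begin{equation}\label{eqPos}
\Pb\big(\Omega(x)\leq K,\ X^{\eta,\theta}\geq s\big)\geq c\mathcal N.
\end{equation}
We split the boundary into point sources. On $[j,j+1]$ the driver is at most $x_0(j)+\eta+B_0(\tau)-B_0(j)$. So by \eqref{eqSub},
\[
X^{\eta,\theta}\leq\bigoplus_{0\leq j<t}\big(x_0(j)+\eta+X_j'\big)\ \oplus\bigoplus_{1\leq j\leq n}\big(x_j(0)+X''_j\big).
\]
Here $X_j'$ has the law of $x_n^\pk(t-j)$ and is independent of the driver up to time $j$. Likewise $X''_j$ has the law of $x^\pk_{n-j}(t)$ and is independent of the initial positions. If $X^{\eta,\theta}\geq s$, then for some $j$ a term with index $j$ exceeds $s-2\log(j+1)-2$.

Let $j>w$. On $\{\Omega\leq K\}$ we have $x_0(w)\leq K+\gamma'w$, and $\E e^{\lambda(x_0(j)-x_0(w))}=e^{\gamma(j-w)}$. With \eqref{eqCrude} and $\lambda\gamma'<\gamma$ this gives
\[
\E\big[e^{\lambda(x_0(j)+X_j'-s)};\Omega\leq K\big]\leq Ce^{-R-cw}.
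\]
The same bound holds for $x_j(0)+X''_j$, because $\int e^{\lambda u}\mu_\theta(\D u)=e^\kappa$ and $\lambda\kappa'<\kappa$. By Markov's inequality, all indices $j>w$ together contribute $o(\mathcal N)$ to \eqref{eqPos}.

For $j\leq w$ the contribution is at most
\[
\Pb\big(X_j'\geq s-\gamma'j-2\log(j+1)-C\big)+\Pb\big(X_j''\geq s-\kappa'j-2\log(j+1)-C\big).
\]
The parameters in these probabilities differ from $(n,t,s)$ by $\Or(\sqrt n)$. By the locally uniform convergence and \eqref{eqTangent}, the sum is at most $(\Psi(\eta,\theta)+o(1))\,C(j+1)^{2\lambda}e^{-cj}\mathcal N$, uniformly in $j$. Summing over $j$ and comparing with \eqref{eqPos} gives $\Psi(\eta,\theta)>0$.
\end{proof}

\section{Periodic initial condition}

Fix $a>0$ and put $s=(\rho+a)t$. Then $R(n,t,s+nd)=t\,r(n/t)$, where
\[
r(v)=\int_0^\infty\big(\rho+a-\vt-v(\ell(\vt)-d)\big)_+\D\vt.
\]
The integrand is positive at $\vt=\rho$. So for every $v>0$ we have $(v,\rho+a+vd)\in\mathcal D$, with roots $\eta<\rho<\theta$. The function $R$ is jointly convex in its first and third argument. On $\mathcal D$ its Hessian in these variables is
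\begin{equation}\label{eqHess}
\sum_{\vt\in\{\eta,\theta\}}\frac1{|h'(\vt)|}\begin{pmatrix}\ell(\vt)^2&-\ell(\vt)\\-\ell(\vt)&1\end{pmatrix},
\end{equation}
which is positive definite. Hence $r''>0$.

Moreover $r'(v)=\int_\eta^\theta(d-\ell)$. As $v\to0$ we have $\eta\to0$ and $\theta\to\rho+a$, so $r'(v)\to-\infty$ because $\Lambda(0+)=\infty$. Also $r(v)\to\infty$ as $v\to\infty$. Thus $r$ has a unique minimizer. From now on $v$ denotes this minimizer, and $\eta,\theta,\lambda,\gamma,\kappa$ are the corresponding parameters. The equation $r'(v)=0$ reads $\kappa=\lambda d$, that is, $\eta=\varphi(\theta)$.

For any $\tilde\theta>\rho$, the expression maximized in \eqref{eqFlatRate} is the integral of $\rho+a-\vt-v(\ell(\vt)-d)$ over $[\varphi(\tilde\theta),\tilde\theta]$. It is at most $r(v)$, with equality only for $\tilde\theta=\theta$. This proves the first claim of Theorem~\ref{thmFlat}, with $\theta_a=\theta$ and $t\,r^\fl(a)=t\,r(v)=\lambda s-\gamma t$.

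For $E\subset\{0,1,\dots\}$ let $W_E$ be the position of particle $0$ at time $t$ when the particles $-j$ with $j\in E$ start on the lattice and all others start at $-\infty$. We write $W_j$ for $W_{\{j\}}$ and call $j$ a source. The variable $W_j$ has the law of $x_j^\pk(t)-jd$. By Lemma~\ref{lemPhi}, $W_E$ is monotone in $E$ and subadditive with respect to $\oplus$. Set
\[
\mathcal M=t^{-1/2}e^{-tr^\fl(a)},\qquad q_j=t^{-1}\big(1+|j-vt|/\sqrt t\big)^{-2}e^{-tr^\fl(a)},
\]
so that $\sum_jq_j\leq C\mathcal M$. The starting point is the following estimate, by which two distant sources rarely produce the deviation together.

\begin{proposition}\label{propTwo}
For large $t$, all $m\in\R$ and all $0\leq j<j'$,
\begin{align}
\Pb(W_j\geq s-m)&\leq Ce^{\lambda m}q_j,\label{eqOne}\\
\Pb(W_j\geq s-m,\ W_{j'}\geq s-m)&\leq Ce^{\lambda m}e^{-c(j'-j)}(q_j+q_{j'}).\label{eqTwo}
\end{align}
\end{proposition}
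\begin{proof}
We first claim that for large $t$, all $n\geq0$ and all $y\in\R$,
\begin{equation}\label{eqStar}
\Pb\big(x^\pk_n(t)\geq y\big)\leq Ct^{-1}\big(1+|n-vt|/\sqrt t\big)^{-2}e^{-\lambda y+\gamma t+\kappa n}.
\end{equation}
Let $\Delta$ be the distance from $(n,y)$ to $(vt,s+vtd)$. By convexity and \eqref{eqHess}, $R(n,t,y)$ exceeds $\lambda y-\gamma t-\kappa n$ by at least $c\min(\Delta^2/t,\Delta)$. Now \eqref{eqStar} follows from Theorem~\ref{thmPacked} if $\Delta/t$ is below a small constant, and from \eqref{eqCrude} otherwise. Since $\kappa=\lambda d$, it implies \eqref{eqOne}.

Next let $T_k=\lambda x_k^\pk(\tau)-\gamma\tau-\kappa k$. For all $k\geq0$ and $\tau>0$,
\begin{equation}\label{eqMoments}
\E e^{T_k}\leq e^{\lambda\tau-ck},\qquad\E e^{T_k/2}\leq e^{-c(\tau+k)}.
\end{equation}
The first bound is \eqref{eqCrude} for the interval $[\eta+1,\theta+1]$. For the second, consider the interval of length $\lambda/2$ with the same center as $[\eta,\theta]$. By strict convexity, the average of $\ell$ over it is smaller than $\kappa/\lambda$. This remains true after a small shift to the left, and then the center is smaller than $\gamma/\lambda$. Apply \eqref{eqCrude} to the shifted interval.

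Put $D=j'-j$. The first bound in \eqref{eqMoments} gives $\Pb(W_{j'}\geq s-m)\leq e^{\lambda m-tr^\fl(a)+\lambda t-cj'}$. This implies \eqref{eqTwo} when $D\geq C_1t$ with $C_1$ large. It also shows that $\sum_je^{W_j}$, and hence $x_0^\fl(t)$, is almost surely finite.

For $D<C_1t$ let $\tau=\delta D$, where $\delta\leq1/(2C_1)$ is a small constant. Let $\mathcal F_\tau$ be generated by the Brownian motions up to time $\tau$. Let $T^j_k$ be the copy of $T_k$ obtained by starting the packed system at label $-j$. By \eqref{eqSub}, $W_j$ is at most the $\oplus$-sum of the contributions of the point sources that the particles $-j+k$ form at time $\tau$. If $W_j\geq s-m$, then for some $k$ the $k$-th contribution exceeds $s-m-2\log(k+1)-1$. Applying \eqref{eqStar} with time $t-\tau\geq t/2$, we get
\[
\Pb(W_j\geq s-m\mid\mathcal F_\tau)\leq Ce^{\lambda m}q_jM_j,\qquad M_j=\sum_{k\geq0}(1+k+\tau)^{2\lambda+2}e^{T^j_k}.
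\]
The conditional probability of an intersection is at most the geometric mean of the two conditional probabilities. So it suffices to show that $\E\sqrt{M_jM_{j'}}\leq Ce^{-cD}$.

Write $M_{j'}=M'+M''$, where $M'$ contains the terms with $k<D$. Then $M'$ depends only on Brownian motions with labels below $-j$, and is therefore independent of $M_j$. By \eqref{eqMoments},
\[
\E\sqrt{M_jM_{j'}}\leq\E\sqrt{M_j}\,\E\sqrt{M'}+\sqrt{\E M_j\,\E M''}\leq Ce^{-c\tau}+Ce^{C\tau-cD}.
\]
For small $\delta$ this is at most $Ce^{-cD}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmFlat}]
Consider blocks of $L$ consecutive sources. For the block $E=\{n-L,\dots,n-1\}$, the variable $W_E+nd$ has the law of $X^{\mathbf y}$ with $\mathbf y=(d,2d,\dots,Ld)$. By Proposition~\ref{propCluster}, uniformly for bounded $z=(n-vt)/\sqrt t$,
\[
t\,e^{tr^\fl(a)}\,\Pb(W_E\geq s+m)=\Psi_{\mathbf y}(\eta,\theta)\,e^{-\lambda m}e^{-r''(v)z^2/2}+o(1).
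\]
Furthermore $W_E\leq\log L+\max_{j\in E}W_j$, so \eqref{eqOne} provides a summable bound. If the blocks $E_i$ are repeated with period $L'\geq L$, it follows that
\begin{equation}\label{eqBlocks}
\mathcal M^{-1}\sum_i\Pb(W_{E_i}\geq s+m)\to\frac{b_L}{L'}\,e^{-\lambda m},\qquad b_L=\Psi_{\mathbf y}(\eta,\theta)\sqrt{2\pi/r''(v)}.
\end{equation}
By Theorem~\ref{thmPacked}, $b_1>0$. Fix $m$, and let $\underline C$ and $\overline C$ be the lower and upper limits of $e^{\lambda m}\mathcal M^{-1}\Pb(x_0^\fl(t)\geq s+m)$.

For a lower bound take $L'=L+D$. The event contains $\bigcup_i\{W_{E_i}\geq s+m\}$. If two blocks reach this level, then two sources at distance greater than $D$ reach $s+m-\log L$. Bonferroni's inequality and \eqref{eqTwo} give
\begin{equation}\label{eqFlatLow}
\underline C\geq\frac{b_L}{L+D}-CL^\lambda e^{-cD}.
\end{equation}
With $L=1$ and $D$ large this shows $\underline C>0$. With $D=\lceil\sqrt L\rceil$ it shows $\underline C\geq\limsup_Lb_L/L$.

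For an upper bound take $L'=L$, and fix $\delta\in(0,1)$ and $D\geq1$. Let $J$ maximize $W_j$, and let $E=\{j\geq0:|j-J|\leq D\}$. Suppose that $x_0^\fl(t)\geq s+m$. By subadditivity, one of the following three cases occurs.

First, $\sum_{j\notin E}e^{W_j}\geq(1-e^{-\delta})e^{s+m}$. Then some $j\notin E$ has $W_j\geq s-2\log|j-J|-C_\delta$, and $W_J$ is at least as large. Summing \eqref{eqTwo} over all pairs at distance greater than $D$ bounds the probability by $C_\delta e^{-cD}\mathcal M$.

Second, $W_E\geq s+m-\delta$ and $E$ meets two blocks. Then $J$ is within distance $D$ of the end of a block, and $W_J\geq s+m-1-\log(2D+1)$. By \eqref{eqOne}, this has probability at most $CD^{\lambda+1}L^{-1}\mathcal M$ for large $t$.

Third, $W_{E_i}\geq s+m-\delta$ for some block. Using \eqref{eqBlocks} for this case, we arrive at
\[
\overline C\leq e^{\lambda\delta}\frac{b_L}L+C_\delta e^{-cD}+\frac{CD^{\lambda+1}}L.
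\]
In particular $\overline C<\infty$. Letting $L\to\infty$, then $D\to\infty$ and then $\delta\to0$ gives $\overline C\leq\liminf_Lb_L/L$. Hence $\underline C=\overline C=\lim_Lb_L/L\in(0,\infty)$, and this number does not depend on $m$.
\end{proof}

\section{Stationary initial condition}

Here $\lambda$ may tend to zero. Put $\lambda_+=\theta-\rho$ and $\lambda_-=\rho-\eta$. Let $\mathcal N_-$ and $\mathcal N_+$ be the first and second term on the right of \eqref{eqStat}. By \eqref{eqScales},
\begin{equation}\label{eqRpm}
R_\pm\asymp\lambda_\pm^2\sigma_\pm^2\asymp(\lambda_\pm/\lambda)^2\,\Theta.
\end{equation}
Under the assumptions of Theorem~\ref{thmStat} we thus have $\Theta\to\infty$, and Lemma~\ref{lemSides} applies. We compare the stationary system with the two fans $X_+=X^{\rho,\theta}$ and $X_-=X^{\eta,\rho}$. Lemma~\ref{lemPhi} gives
\begin{equation}\label{eqSandwich}
\max(X_+,X_-)\leq x_n^\st(t)\leq X_+\oplus X_-.
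\end{equation}

\begin{proposition}\label{propFans}
Make the assumptions of Theorem~\ref{thmStat}, and fix $m\in\R$.
\begin{enumerate}
\item[(i)] If $\lambda_\mp/\lambda$ is bounded away from zero, then $\Pb(X_\pm\geq s+m)\sim e^{-\lambda_\pm m}\mathcal N_\pm$.
\item[(ii)] If both ratios are bounded away from zero, then $\Pb(X_+\geq s+m,\,X_-\geq s+m)=o(\mathcal N_++\mathcal N_-)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Consider $X_+$. By \eqref{eqTilt},
\[
\Pb(X_+\geq s+m)=e^{-R_+}\,\E\big[e^{-\lambda_+(X^{\theta,\rho}-s)};X^{\theta,\rho}\geq s+m\big].
\]
The data $I_\rho$ are negligible, so $X^{\theta,\rho}\simeq s+A_++U_+$, where we take $\e=1/2$. By Lemma~\ref{lemSides}(iv) and independence, the density of $(A_++U_+)/\sigma_+$ converges uniformly to the standard Gaussian density. Since $\lambda_+\sigma_+\to\infty$, the expectation equals
\[
(1+o(1))\,\frac{e^{-\lambda_+m}}{\lambda_+\sigma_+\sqrt{2\pi}}+\Or(e^{-c\Theta}).
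\]
The last term is of lower order by \eqref{eqRpm}. For $X_-$, use that $H_\rho$ is negligible, so that $X^{\rho,\eta}\simeq s+A_-+U_-$.

(ii) We show that the two deviations force different behavior on $B_0$. Let $\tau=\delta\lambda n$ with a small constant $\delta$, and let $\mathcal A=\{B_0(\tau)\geq\lambda_+\tau/2\}$. By \eqref{eqTilt},
\begin{align*}
\Pb(X_+\geq s+m,\,\mathcal A^c)&\leq Ce^{-R_+}\,\Pb\big(X^{\theta,\rho}-x_n^{\theta,\rho}(t-\tau)<(\theta-\lambda_+/2)\tau\big),\\
\Pb(X_-\geq s+m,\,\mathcal A)&\leq Ce^{-R_-}\,\Pb\big(X^{\rho,\eta}-x_n^{\rho,\eta}(t-\tau)\geq(\eta+\lambda_+/2)\tau\big).
\end{align*}
It suffices to bound both probabilities on the right by $Ce^{-c\Theta}$. Note that $\lambda_+\tau\to\infty$ and $\lambda_+^2\tau\asymp\Theta$.

For the second one, $x^{\rho,\eta}\geq x^{\eta,\eta}$ and $X^{\rho,\eta}\simeq X^{\eta,\eta}$. With high probability the increment therefore exceeds that of $x_n^{\eta,\eta}$ by at most $1$. The latter has law $N(\eta\tau,\tau)$, which gives the bound.

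For the first one, $X^{\theta,\rho}\geq X^{\theta,\theta}$ and $x^{\theta,\rho}\leq x^{\theta,\theta}\oplus x^{\eta,\rho}$. Hence the increment is at least
\[
\min\big\{X^{\theta,\theta}-x_n^{\theta,\theta}(t-\tau),\ X^{\theta,\theta}-x_n^{\eta,\rho}(t-\tau)\big\}-\log2.
\]
The first entry has law $N(\theta\tau,\tau)$. By \eqref{eqCheb} and \eqref{eqScales}, $x_n^{\eta,\rho}(t-\tau)\leq s-\eta\tau-2c_1\lambda^2n$ with high probability, where $c_1>0$ does not depend on $\delta$. By Lemma~\ref{lemSides}(ii), $X^{\theta,\theta}\geq s-c_1\lambda^2n$ with high probability. For $\delta\leq c_1$ the second entry is then at least $\eta\tau+\lambda\tau=\theta\tau$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmStat}]
Passing to a subsequence, we may assume that $\lambda_+/\lambda$ converges. Fix $\delta>0$ and let $m=\log(1-e^{-\delta})$. By \eqref{eqSandwich}, the event $\{x_n^\st(t)\geq s\}$ contains $\{X_+\geq s\}\cup\{X_-\geq s\}$ and is contained in
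\[
\{X_+\geq s-\delta\}\cup\{X_-\geq s-\delta\}\cup\{X_+\geq s+m,\ X_-\geq s+m\}.
\]
If the limit of $\lambda_+/\lambda$ lies in $(0,1)$, the theorem follows from Proposition~\ref{propFans} by letting $\delta\to0$.

If the limit is $0$, then $R_+=o(\Theta)$ and $R_-\geq c\Theta$ by \eqref{eqRpm}. By \eqref{eqTilt}, the events involving $X_-$ have probability at most $Ce^{-R_-}$. This is $o(\mathcal N_+)$, and so is $\mathcal N_-$. The theorem then follows from Proposition~\ref{propFans}(i) for $X_+$. If the limit is $1$, exchange the roles of the two signs.
\end{proof}

\end{document}
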